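# The price of long-tailed labels in high-dimensional Lipschitz regression with Gaussian features

Claude

*Autonomous unpublished manuscript*

**Abstract:** In long-tailed regression, the balanced squared loss gives equal weight to all label values, however rarely they occur. Existing guarantees for under-sampling describe imbalance through a reduced sample size, and they are void once the dimension $d$ exceeds $\log n$. We study that regime for standard Gaussian features, a 1-Lipschitz balanced Bayes function, and a label density on $[0,1]$ that has bounded variation and is at least $\rho$. Put $q=\log(1/\rho)$ and $\ell=\log(e+d/\log n)$, and suppose that $C\log n\le d\le n$ and $C\le q\le(\log n)/16$. We prove that the minimax excess balanced risk equals $\min\{1,q(q+\ell)/\log n\}$ up to a factor $O(\log\log n)$. Imbalance therefore multiplies the error, even when under-sampling retains $n^{1-o(1)}$ observations. The upper bound is attained by under-bagged least squares over a new net that approximates Lipschitz functions in all Gaussian $L^r$ norms at once. This estimator is not computationally efficient. Statistical query algorithms with a polynomial budget incur the larger risk $\min\{1,q^2\ell/\log n\}$, which polynomial regression attains.

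**Keywords:** long-tailed regression; under-bagging; minimax rates; metric entropy; high dimension; statistical queries

## 1. Introduction

Many regression problems require accuracy on labels that are scarce in the training data. The usual criterion is then the balanced loss, which divides the squared error by the label density. Practical methods pursue it by re-weighting the loss [2–4] or by re-sampling the data [5]. The basic theoretical question is how much harder the long tail makes learning.

For under-sampling, the available answer is that imbalance reduces the sample size. Hang, Wen and Lin [1] extend under-bagging nearest neighbors [6] to continuous labels. For a Lipschitz joint density bounded above and below, they obtain the rate $(n/\log n)^{-2/(2+d)}$. The smallest label density $\rho$ enters their tuning through $\rho n$, the size of a balanced subsample. Likewise, the minimax risk of nonparametric binary classification under label shift is governed by the size of the minority class [7]. Related guarantees for importance-weighted regression under target shift appear in [8,9].

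The rate of [1] is bounded below by a constant when $d\ge\log n$, as is the case for seven of the ten datasets in that paper. Ordinary regression remains possible in this regime. For Gaussian features and Lipschitz targets, Bizeul and Klartag [10] establish the minimax rate $\log d/\log n$ over a wide range of sample sizes, using low-degree polynomials; see [11] for related approximation bounds. If imbalance only replaced $n$ by $\rho n$, it would be almost free here.

We show that it is not. The features that produce rare labels may fill an unknown set of probability about $\rho$, and the regressor has to be accurate on that set. This calls for approximation in $L^r$ with $r\asymp\log(1/\rho)$, for which the $L^2$ theory of [10,11] is insufficient. Our main tool is an entropy bound with explicit dependence on both $r$ and $d$.

Our contributions are as follows. They concern Gaussian features and a 1-Lipschitz balanced Bayes function, with the notation and parameter ranges of the abstract.

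(i) *A net for all moments.* We construct a finite family that approximates every Lipschitz function in all Gaussian $L^r$ norms simultaneously. Under-bagging over this family gives a guarantee for every label density of bounded variation, including densities that tend to zero.

(ii) *The statistical price of the tail.* The minimax excess balanced risk is $\min\{1,q(q+\ell)/\log n\}$, up to a factor of order at most $\log\log n$. The lower bound covers all estimators, including those that know the label density.

(iii) *The computational price of the tail.* For statistical query algorithms with a polynomial budget, the sum $q+\ell$ becomes the product $q\ell$. The resulting gap is absent when the imbalance is bounded.

## 2. Preliminaries

### 2.1. Notations

Let $\gamma_s=N(0,sI_d)$, $\gamma_0=\delta_0$ and $\gamma=\gamma_1$. We write $\|\cdot\|_r$ for the norm of $L^r(\gamma)$ and $\|\cdot\|_\nu$ for that of $L^2(\nu)$. The Euclidean norm of a vector or tensor is $|\cdot|$. Cardinality is denoted by $\#$, Lebesgue measure by $\mathrm{Leb}$, and the standard normal distribution function by $\Phi$. The letters $c,C$ denote positive universal constants that may change between occurrences. Throughout, $n\ge16$ and
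$$\ell:=\log(e+d/\log n).$$

Let $\mathrm{Lip}_0$ be the class of 1-Lipschitz functions on $\mathbb R^d$ with $\gamma$-mean zero. A positive function is *$\lambda$-log-Lipschitz* if its logarithm is $\lambda$-Lipschitz. This property is preserved by positive multiples, averages, minima, and composition with contractions.

### 2.2. Balanced loss for long-tailed regression

We observe $n$ independent copies of $(X,Y)\sim\mathrm P$, where $X\in\mathbb R^d$ and $Y$ has an almost everywhere positive density $p$ on $[0,1]$. The balanced risk and its minimizer are
$$\mathcal R(f):=\mathbb E\frac{(Y-f(X))^2}{p(Y)},\qquad f^*(x)=\frac{\mathbb E[Y/p(Y)\mid X=x]}{\mathbb E[1/p(Y)\mid X=x]}\in[0,1].$$
Expanding the square, as in [1, Theorems A.1 and A.2], gives the excess risk
$$\mathcal E(f):=\mathcal R(f)-\mathcal R(f^*)=\mathbb E\frac{(f(X)-f^*(X))^2}{p(Y)}.\tag{2.1}$$

## 3. Methodology

We use the histogram-based sampling scheme of [1] with two changes. The density estimate is bounded from below, and the base learner is least squares over a dictionary.

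### 3.1. Under-sampling for long-tailed regression

Let $\widehat p$ be the histogram density estimate of the first $\lfloor n/2\rfloor$ labels, with $\lceil\sqrt n\rceil$ equal bins. Define the acceptance probability
$$a(y):=\frac{\rho_n}{\max\{\widehat p(y),\rho_n\}},\qquad\rho_n:=n^{-1/16}.\tag{3.1}$$
The floor $\rho_n$ prevents a nearly empty bin from shrinking the whole subsample.

### 3.2. Under-bagging least squares for long-tailed regression

We consider two dictionaries. Given a Lipschitz bound $L$ and the net $\mathcal N$ of Theorem 4.2, let $\mathcal F_{\rm net}$ consist of the functions $i/n+Lf$, with $i\in\{0,\dots,n\}$ and $f\in\mathcal N$, clipped to $[0,1]$. Let $\mathcal F_{\rm pol}$ consist of the polynomials of degree at most $D$ with $\|f\|_2\le1$, where $D$ is the largest integer such that
$$3^D\binom{d+D}{D}\le n^{1/32}.\tag{3.2}$$

**Algorithm 1: Under-bagging least squares**

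*Input:* the sample, a dictionary $\mathcal F$, and a number of bags $B\ge1$.

1. Compute $a(\cdot)$ by (3.1).
2. For $b=1,\dots,B$, retain each observation with index $i>\lfloor n/2\rfloor$ independently with probability $a(Y_i)$. Let $\widehat f_b\in\mathcal F$ minimize the sum of squared errors on the retained observations.

*Output:* $\widehat f=B^{-1}\sum_b\widehat f_b$, clipped to $[0,1]$.

## 4. Theoretical results

**Assumption 4.1.** The features have law $\gamma$, the function $f^*$ is $L$-Lipschitz, and the total variation of $p$ on $[0,1]$ is at most $V$, where $V\ge1$.

Nothing else is required of the conditional law of $Y$. The upper bounds also apply to uniform features on $[0,1]^d$ after applying $\Phi^{-1}$ to each coordinate, because $\Phi$ is a contraction.

### 4.1. Convergence rates for the under-bagging regressor

The following result is the core of the paper.

**Theorem 4.2.** *For all $d\ge1$ and $n\ge16$, there is a set $\mathcal N\subset\mathrm{Lip}_0$ with $\log\#\mathcal N\le\sqrt n$ and the following property. For every $f\in\mathrm{Lip}_0$, some $f'\in\mathcal N$ satisfies*
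$$\|f-f'\|_r^2\le C\,\frac{r(r+\ell\log\log n)}{\log n}\qquad\text{for all }r\ge1.\tag{4.1}$$

Truncated Hermite expansions lead to the product $r^2\ell$ in the risk bound (Proposition 4.5). In (4.1), the quadratic term in $r$ is free of the dimension.

**Theorem 4.3.** *Let Assumption 4.1 hold, and put $I(y):=1+\log_+(1/p(y))$. For all $d,B\ge1$, Algorithm 1 with $\mathcal F_{\rm net}$ satisfies*
$$\mathbb E\,\mathcal E(\widehat f)\le\frac{CL^2}{\log n}\int_0^1I(y)\big(I(y)+\ell\log\log n\big)\,dy+2\,\mathrm{Leb}\{p<n^{-1/16}\}+CVn^{-1/32}.$$

The estimator does not know $p$. The leading term depends on the tail only through the first two moments of $I$ under uniform labels.

For the lower bounds, write $q:=\log(1/\rho)$ and $T:=[0,\frac14]\cup[\frac34,1]$. Call a positive density $p$ *$\rho$-tailed* if it is symmetric about $1/2$ and $\int_Tp\le\rho$. Let $\mathcal P(p,L)$ be the class of laws with feature marginal $\gamma$, label density $p$, and $L$-Lipschitz $f^*$. We work in the range
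$$C_0\le q\le\tfrac1{16}\log n,\qquad C_0\log n\le d\le n,\tag{4.2}$$
where $C_0$ is a sufficiently large universal constant.

**Theorem 4.4.** *Assume (4.2). For every $L>0$ and every $\rho$-tailed density $p$,*
$$\inf_{\widehat f}\sup_{\mathrm P\in\mathcal P(p,L)}\mathbb E\,\mathcal E(\widehat f)\ge c\min\Big\{1,\ \frac{L^2q(q+\ell)}{\log n}\Big\}.$$
*The infimum is over all randomized estimators, which may depend on $p$.*

### 4.2. Convergence rates for polynomial regression and the minimax risk

Standard Hermite approximation gives the following benchmark.

**Proposition 4.5.** *Let Assumption 4.1 hold with $p\ge\rho$ and $1\le q\le(\log n)/16$. Algorithm 1 with $\mathcal F_{\rm pol}$ satisfies*
$$\mathbb E\,\mathcal E(\widehat f)\le CL^2q^2\ell/\log n+CVn^{-1/32}.$$

**Corollary 4.6.** *Assume (4.2) and $L\ge n^{-1/100}$. Let $\mathfrak M$ be the minimax excess balanced risk over the laws that satisfy Assumption 4.1 with $V=4$ and $p\ge\rho$. Then*
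$$c\min\Big\{1,\frac{L^2q(q+\ell)}{\log n}\Big\}\le\mathfrak M\le C\min\Big\{1,\frac{L^2q\,(q+\ell\min\{q,\log\log n\})}{\log n}\Big\}.$$

The bounds agree up to constants if $q\gtrsim\ell\log\log n$, if $d=O(\log n)$, or if $q=O(1)$. Elsewhere they differ by a factor of order at most $\log\log n$, which we have not removed.

### 4.3. Complexity analysis

Least squares over $\mathcal F_{\rm pol}$ is a convex quadratic problem on a ball of dimension at most $n^{1/32}$, so it runs in polynomial time. Exhaustive search over $\mathcal F_{\rm net}$ does not. In the statistical query model [12], the slower rate of polynomial regression is unavoidable.

An algorithm with *budget $n^A$* chooses up to $n^A$ functions $\varphi:\mathbb R^d\times[0,1]\to[-1,1]$ adaptively. For each, it receives $\mathbb E_{\mathrm P}\varphi$ with an arbitrary error of at most $n^{-A}$. Its computation is otherwise unrestricted.

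**Theorem 4.7.** *For each $A\ge1$, there are $c_A,C_A>0$ with the following property. Assume (4.2) and $d\ge C_A\log n$, and let $p$ be $\rho$-tailed. For every randomized algorithm with budget $n^A$, there are a law $\mathrm P\in\mathcal P(p,L)$ and admissible answers for which*
$$\mathbb E\,\mathcal E(\widehat f)\ge c_A\min\{1,\ L^2q,\ L^2q^2\ell/\log n\}.$$

## 5. Examples

We take $L=1$ and let $n\to\infty$.

*Almost no data are lost, yet learning fails.* Let $d=\lceil\log^2n\rceil$. For fixed small $\rho$, the minimax risk is of order $\log\log n/\log n$. For $\rho=e^{-\sqrt{\log n}}$, a balanced subsample still has size $\rho n=n^{1-o(1)}$, but the minimax risk stays bounded away from zero.

*Learning is possible, but not with statistical queries.* Let $q=(\log n)^{2/5}$ and $d=\lceil1/\rho\rceil$. The minimax risk is $O((\log n)^{-1/5}\log\log n)$. Every statistical query algorithm with a polynomial budget has worst-case risk bounded away from zero.

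*A vanishing density can be nearly harmless.* Let $p(y)=(k+1)y^k$ with $k>0$ fixed. Although $\inf p=0$, Theorem 4.3 gives the rate $O(\ell\log\log n/\log n)$.

## 6. Conclusions

For Lipschitz regression with high-dimensional Gaussian features, a long tail multiplies the minimax error by a factor between $\log(1/\rho)$ and $\log^2(1/\rho)$, until the error reaches constant order. In the range (4.2), no re-sampling or re-weighting scheme avoids this cost, and statistical query algorithms with a polynomial budget pay the larger factor. Two questions remain open here. One is whether the factor $\log\log n$ can be removed. The other is whether the lower bounds, which use noisy labels, persist for noiseless labels.

# Appendices

## A. Error analysis

### A.1. Bounding the sample error term

Density estimation and sampling contribute only lower-order terms.

**Proposition A.1.** *Under Assumption 4.1, Algorithm 1 with $\mathcal F=\mathcal F_{\rm net}$ satisfies*
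$$\mathbb E\,\mathcal E(\widehat f)\le\inf_{f\in\mathcal F}\mathcal E(f)+2\,\mathrm{Leb}\{p<\rho_n\}+CVn^{-1/32}.$$
*The same holds for $\mathcal F=\mathcal F_{\rm pol}$ if $p\ge\rho_n$.*

### A.2. Bounding the approximation error term

Put $\psi(u):=u\log(e+d/u)$. This function is increasing. For $A\ge1$ and integers $k\ge1$,
$$\psi(Au)\le A\psi(u),\qquad\binom{d+k}k\le e^{2\psi(k)},\qquad\psi\Big(\frac{\log n}{A\ell}\Big)\le\frac{2+\log A}{A}\log n.\tag{A.1}$$

Large values of a Lipschitz function $g$ are visible under the tilted measure proportional to $e^g\gamma$. We first show that each such measure admits good low-dimensional approximation.

**Proposition A.2.** *Let $0<s\le1$ and $\lambda,\Lambda\ge1$. Let $\nu$ be a probability measure with a $\lambda$-log-Lipschitz density with respect to $\gamma_s$. There is an orthogonal projection $\Pi$ in $L^2(\nu)$, of rank at most $\exp(2\lambda^2+C\psi(\Lambda))$, such that every smooth Lipschitz $F$ satisfies*
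$$\|F-\Pi F\|_\nu^2\le\Lambda^{-1}\|\nabla F\|_\nu^2.$$

The strength $\lambda$ of the tilt and the dimension enter the exponent additively. This is the source of the sum $q+\ell$.

Now fix $\lambda\ge3$ and $t\in(0,1/2]$. Write $H_tu:=u*\gamma_t$ and define
$$\mathcal G:=\{H_tu:u\text{ is }\lambda\text{-Lipschitz}\},\qquad\mathcal G_s:=\Big\{g\in\mathcal G:\int e^g\,d\gamma_s=1\Big\}.$$
The class $\mathcal G$ is closed under translation, change of sign, and addition of constants.

**Proposition A.3.** *For $s$ and $\nu$ as in Proposition A.2 and every integer $k\ge1$, the class $\mathcal G_s$ contains a $3\lambda2^{-k/2}$-net in $L^2(\nu)$ whose log-cardinality is at most $\exp(C\lambda^2+C\psi(k/t))$.*

This net depends on $\nu$, while the relevant $\nu$ depends on the unknown function. We break the circle by increasing the variance of the Gaussian in small steps. At each step, finitely many approximations from the previous step supply a reference measure for the next.

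**Proposition A.4.** *Let $0<s\le1$ and $\Gamma:=\lambda^2+\psi(t^{-1}\log\lambda)$. There is a family $\mathcal T$ of $\lambda$-log-Lipschitz functions with $\log\#\mathcal T\le e^{C\Gamma}$ such that*
$$\min_{\phi\in\mathcal T}\int|e^g-\phi|\,d\gamma_s\le\lambda^{-2}\qquad\text{for every }g\in\mathcal G_s.$$

Several ingredients have precedents. Eigenvalue counting by hypercontractivity is studied in [13], and our contraction step is a form of the Rényi divergence argument of [14]. Revealing a Gaussian vector in increments is the viewpoint of stochastic localization [15]. The sampling step is Maurey's empirical method. The passage from Proposition A.4 to Theorem 4.2 uses the mistake-bound covering argument of [16].

### A.3. Error analysis for the lower bounds

Assume (4.2). A *$\delta$-pattern* is a triple $(w,\sigma,g)$ of functions on $\mathbb R^d$ with the following properties, where $\bar w:=\int w\,d\gamma$:

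- $|\sigma|\le w\le1$, $\ \bar w\ge2\rho$, and $\|\sigma\|_1\ge\bar w/2$;
- $g$ is 1-Lipschitz, $|g|\le\delta$, and $g=\delta\,\mathrm{sgn}\,\sigma$ on $\{\sigma\ne0\}$;
- $\int g\,d\gamma=\int wg\,d\gamma=0$.

Let $p$ be $\rho$-tailed, $p_T:=\int_Tp$, and $\alpha:=\min\{L\delta,1/16\}$. Define
$$\Xi(x,y):=\begin{cases}\dfrac{w(x)}{\bar w}\Big(1+\dfrac{8\alpha}{3\delta}\,g(x)\,\mathrm{sgn}(y-\tfrac12)\Big),&y\in T,\\[2mm]\dfrac{1-p_Tw(x)/\bar w}{1-p_T}\Big(1+\dfrac{8\alpha}{\delta}\,g(x)\,\mathrm{sgn}(y-\tfrac12)\Big),&y\notin T.\end{cases}$$
Say that a predictor $f$ *detects* $\sigma$ if $\int\varphi_f\sigma\,d\gamma>\|\sigma\|_1/2$, where $\varphi_f:=2\cdot\mathbf 1\{f\ge1/2\}-1$.

**Proposition A.5.** *We have $0\le\Xi\le1/\rho$, and the law $\Xi(x,y)\,\gamma(dx)\,p(y)\,dy$ belongs to $\mathcal P(p,L)$. Under this law, every $f$ that does not detect $\sigma$ has $\mathcal E(f)\ge\alpha^2/16$.*

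Call $\sigma$ *$\delta$-separated* if the sets $\{\sigma>0\}$ and $\{\sigma<0\}$ are at distance at least $2\delta$. In that case
$$g_\sigma:=\big(\delta-\mathrm{dist}(\cdot,\{\sigma>0\})\big)_+-\big(\delta-\mathrm{dist}(\cdot,\{\sigma<0\})\big)_+$$
has the second property of a pattern, since its two terms are never positive together.

**Proposition A.6.** *Assume (4.2), and let $\delta^2=cq(q+\ell)/\log n$ with $c$ sufficiently small. There is a random function $\sigma:\mathbb R^{d-1}\to[-1,1]$ that is always $\delta$-separated with $\|\sigma\|_1\ge e^{-q/2}$, and such that, for every fixed measurable $\varphi$ with $|\varphi|\le1$,*
$$\Pr\Big(\int\varphi\sigma\,d\gamma>\tfrac12\|\sigma\|_1\Big)\le e^{-3n}.$$
*Here $\gamma$ is the standard Gaussian measure on $\mathbb R^{d-1}$.*

## B. Proofs

We use three standard facts; see [18].

**(G1) Concentration.** If $u$ is $\lambda$-Lipschitz with $\gamma_s$-mean $\bar u$, then $\int e^{u-\bar u}d\gamma_s\le e^{\lambda^2s/2}$. Hence $\gamma_s(u-\bar u>v)\le e^{-v^2/(2\lambda^2s)}$ for $v>0$, and $\|u-\bar u\|_{L^r(\gamma_s)}\le C\lambda\sqrt{rs}$. It also follows that a $\lambda$-log-Lipschitz probability density $\phi$ satisfies
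$$-\lambda^2s/2\le\int\log\phi\,d\gamma_s\le0,\qquad\int\phi^2\,d\gamma_s\le e^{2\lambda^2s}.$$

**(G2) Hypercontractivity.** The Ornstein–Uhlenbeck semigroup $U_t$ satisfies $\|U_tf\|_{r'}\le\|f\|_r$ if $1<r\le r'$ and $r'-1\le e^{2t}(r-1)$. In particular, $\|f\|_4\le3^{D/2}\|f\|_2$ for polynomials of degree at most $D$.

**(G3) Parseval's identity for Hermite expansions.** For bounded measurable $F$,
$$\sum_{i\ge0}\frac{t^i}{i!}|\nabla^iH_tF(x)|^2=H_t|F|^2(x).$$

### B.1. Proofs related to Section A.1

**Proof of Proposition A.1.** By (2.1), $\mathcal E$ is convex and is not increased by clipping. It therefore suffices to treat $\widehat f_1$.

Let $\widetilde p:=\max\{\widehat p,\rho_n\}$ and $\Delta:=\int_0^1|p/\widetilde p-1|$. A histogram with $N$ bins and $m$ observations has expected $L^1$ error at most $\sqrt{N/m}+V/N$. Since $|p/\widetilde p-1|\le|\widehat p-p|/\rho_n+\mathbf 1\{p<\rho_n\}$,
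$$\mathbb E\Delta\le CVn^{-3/16}+\mathrm{Leb}\{p<\rho_n\}.$$

Let $Z_i$ be the acceptance indicators. The estimator minimizes $\widehat{\mathcal R}(f)$, the average of $\rho_n^{-1}Z_i(Y_i-f(X_i))^2$ over the second half of the sample. Given $\widehat p$, its mean is $\widetilde{\mathcal R}(f):=\mathbb E[(Y-f(X))^2/\widetilde p(Y)]$. Thus
$$\mathcal E(\widehat f_1)\le\inf_{\mathcal F}\mathcal E+2\sup_{\mathcal F}|\widehat{\mathcal R}-\widetilde{\mathcal R}|+2\sup_{\mathcal F}|\widetilde{\mathcal R}-\mathcal R|.$$

For $\mathcal F_{\rm net}$, the squared errors lie in $[0,1]$, so the second supremum is at most $\Delta$. By Hoeffding's maximal inequality, the first has expectation at most $Cn^{-1/4}/\rho_n$.

For $\mathcal F_{\rm pol}$, let the vector $\xi$ consist of $Y$ and the orthonormal Hermite polynomials of degree at most $D$, evaluated at $X$. Each squared error equals $\langle v,\xi\rangle^2$ with $|v|^2\le2$. By (G2) and (3.2), $(\mathbb E|\xi|^4)^{1/2}\le Cn^{1/32}$. Bounding the deviation of the empirical mean of $Z\xi\xi^\top$ in Frobenius norm shows that the first supremum has expectation at most $Cn^{1/32-1/2}/\rho_n$.

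Since $p\ge\rho_n$, we also have $\int(1/\widetilde p-1/p)^2p\le\Delta/\rho_n$. By Cauchy–Schwarz, the second supremum is at most $Cn^{1/32}\sqrt{\Delta/\rho_n}$, whose expectation is at most $CVn^{-1/32}$. □

### B.2. Proofs related to Section A.2

**Proof of Proposition A.2.** Rescaling reduces the claim to $s=1$. Let $h$ be the log-density of $\nu$. Mollifying $h$ with uniform error at most $1/4$ changes $\nu$ by a factor in $[e^{-1/2},e^{1/2}]$. The claim concerns the distance from $F$ to a subspace, so this change is absorbed by replacing $\Lambda$ with $e\Lambda$. We may thus assume that $h$ is smooth with bounded derivatives and $|\nabla h|\le\lambda$.

Let $(Q_u)_{u\ge0}$ be the semigroup of the diffusion
$$dX_u=(\nabla h(X_u)-X_u)\,du+\sqrt2\,dW_u.$$
It is self-adjoint on $L^2(\nu)$, with Dirichlet form $\|\nabla F\|_\nu^2$. Up to time 1, its Girsanov density with respect to the Ornstein–Uhlenbeck process has third moment at most $e^{3\lambda^2/2}$. Hölder's inequality gives, for $f\ge0$,
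$$Q_1f\le e^{\lambda^2/2}\big(U_1f^{3/2}\big)^{2/3}.$$
We apply (G2) with exponents $4/3$ and $8/3$. We also use that the kernel of $U_1$ with respect to $\gamma$ is at most $e^{(d+|x|^2)/2}$. These two facts yield
$$\|Q_1f\|_4\le e^{\lambda^2/2}\|f\|_2,\qquad Q_1f(x)\le e^{\lambda^2/2+(d+|x|^2)/3}\|f\|_2.\tag{B.1}$$

Let $\kappa_j(x,\cdot)$ be the density of $Q_j(x,\cdot)$ with respect to $\gamma$. By duality, the first bound in (B.1), and interpolation between $L^1$ and $L^2$,
$$\|\kappa_{j+1}(x,\cdot)\|_2\le e^{\lambda^2/2}\|\kappa_j(x,\cdot)\|_{4/3}\le e^{\lambda^2/2}\|\kappa_j(x,\cdot)\|_2^{1/2}.$$
Starting from the second bound in (B.1), induction gives
$$\log\|\kappa_j(x,\cdot)\|_2\le\lambda^2+2^{-j}(d+|x|^2).$$

By reversibility and Cauchy–Schwarz, for $j\ge3$ the squared Hilbert–Schmidt norm of $Q_j$ on $L^2(\nu)$ is
$$\iint\kappa_j(x,y)\kappa_j(y,x)\,d\gamma\,d\gamma\le\iint\kappa_j^2\,d\gamma\,d\gamma\le\exp(2\lambda^2+6d2^{-j}).$$
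Here we used $\int e^{v|x|^2}d\gamma\le e^{2vd}$ for $0\le v\le1/4$. The negative generator therefore has discrete spectrum, with at most $\exp(2j\Lambda+2\lambda^2+6d2^{-j})$ eigenvalues in $[0,\Lambda]$. Take $j=\lceil\log_2(8+d/\Lambda)\rceil$, and let $\Pi$ project onto the corresponding eigenfunctions. □

**Proof of Proposition A.3.** For $g=H_tu\in\mathcal G$, applying (G3) to $\nabla u$ gives $|\nabla^{i+1}g|^2\le\lambda^2i!\,t^{-i}$. Let $\Pi$ be the projection of Proposition A.2 for $\Lambda=2k/t$, acting entrywise on tensors. Put
$$\mathsf Sg:=(\Lambda^{-i/2}\Pi\nabla^ig)_{0\le i\le k}.$$
Iterating $\|F\|_\nu^2\le\|\Pi F\|_\nu^2+\Lambda^{-1}\|\nabla F\|_\nu^2$ yields, for $g,g'\in\mathcal G$,
$$\|g-g'\|_\nu^2\le\|\mathsf Sg-\mathsf Sg'\|_\nu^2+\Lambda^{-k-1}\|\nabla^{k+1}(g-g')\|_\nu^2\le\|\mathsf Sg-\mathsf Sg'\|_\nu^2+4\lambda^22^{-k}.$$

Derivative tensors are symmetric, so the range of $\mathsf S$ has dimension at most $\binom{d+k}{k}\operatorname{rank}\Pi$. For $g\in\mathcal G_s$, (G1) gives $\|g\|_\nu^2\le e^{\lambda^2}\|g\|_{L^4(\gamma_s)}^2\le C\lambda^4e^{\lambda^2}$. The derivative terms contribute at most $2\lambda^2$ to $\|\mathsf Sg\|_\nu^2$. Hence $\mathsf S(\mathcal G_s)$ lies in a ball of radius $e^{C\lambda^2}$.

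By the volume bound, a maximal $\lambda2^{-k/2}$-separated subset of $\mathsf S(\mathcal G_s)$ has log-cardinality at most $C(\lambda^2+k)\binom{d+k}k\operatorname{rank}\Pi$. Choosing one preimage of each point and using (A.1) gives the net. □

**Proof of Proposition A.4.** Set
$$J:=\Big\lceil\frac{\lambda^2}{\log\lambda}\Big\rceil,\quad\tau:=\frac sJ,\quad\epsilon:=\frac1{3J\lambda^2},\quad b:=\Big\lceil\frac{\lambda^5}{\epsilon^2}\Big\rceil,\quad K:=\frac{2\lambda^2}\epsilon.$$
Then $e^{\lambda^2\tau}\le\lambda$, and each of $1/\epsilon$, $b$ and $K$ is at most $\lambda^C$. We construct families $\mathcal T_0,\dots,\mathcal T_J$ of $\lambda$-log-Lipschitz functions such that, for each $g\in\mathcal G_{j\tau}$, the function $e^g$ is within $3j\epsilon$ of $\mathcal T_j$ in $L^1(\gamma_{j\tau})$. Start with $\mathcal T_0=\{1\}$.

Let $j<J$, $r=j\tau$ and $g\in\mathcal G_{r+\tau}$. Define
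$$\pi(z):=\int e^{g(x+z)}\gamma_r(dx),\qquad\bar f(x):=\int e^{g(x+z)}\gamma_\tau(dz),$$
$$g_z(x):=g(x+z)-\log\pi(z),\qquad\pi_x(z):=e^{g(x+z)}/\bar f(x).$$
Then $g_z\in\mathcal G_r$ and $\int\bar f\,d\gamma_r=1$. Both $\pi$ and $\pi_x$ are $\lambda$-log-Lipschitz probability densities with respect to $\gamma_\tau$.

*Step 1: approximating the marginal $\bar f$.* The function $\log(\pi_x^2/\pi)$ is $3\lambda$-Lipschitz and has $\gamma_\tau$-mean at most $\lambda^2\tau/2$. For $Z\sim\pi\gamma_\tau$, (G1) therefore gives
$$\mathbb Ee^{g_Z(x)}=\bar f(x),\qquad\mathbb Ee^{2g_Z(x)}=\bar f(x)^2\int\frac{\pi_x^2}{\pi}\,d\gamma_\tau\le\lambda^5\bar f(x)^2.$$
An average of $b$ independent copies of $e^{g_Z}$ thus has expected $L^1(\gamma_r)$ distance at most $\sqrt{\lambda^5/b}\le\epsilon$ from $\bar f$. Fix points $z_1,\dots,z_b$ for which the distance is at most $\epsilon$. Replace each $e^{g_{z_i}}$ by its approximation $\phi_i\in\mathcal T_j$. The average $\bar\phi:=b^{-1}\sum_i\phi_i$ satisfies
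$$\int|\bar\phi-\bar f|\,d\gamma_r\le(3j+1)\epsilon,\qquad\int\bar\phi\,d\gamma_r\le2.$$

*Step 2: a reference measure.* Pointwise,
$$\big(e^{g(x+z)}-K\bar\phi(x)\big)_+\le\pi_x(z)\,|\bar f(x)-\bar\phi(x)|+(\pi_x(z)-K)_+\,\bar\phi(x).$$
By (G1), $\int(\pi_x-K)_+\,d\gamma_\tau\le\lambda^2/K=\epsilon/2$. The left side therefore has $\gamma_r\otimes\gamma_\tau$-integral at most $(3j+2)\epsilon$.

Let $\phi^+(y)$ be the conditional expectation of $\bar\phi(x)$ given $x+z=y$ under $\gamma_r\otimes\gamma_\tau$. The conditional law of $x$ is Gaussian, with mean $ry/(r+\tau)$ and a covariance independent of $y$. Hence $\phi^+$ is $\lambda$-log-Lipschitz. Its $\gamma_{r+\tau}$-integral is at most 2, and Jensen's inequality gives
$$\int(e^g-K\phi^+)_+\,d\gamma_{r+\tau}\le(3j+2)\epsilon.\tag{B.2}$$

*Step 3: correction.* Let $\nu$ be the probability measure proportional to $\phi^+\gamma_{r+\tau}$. It depends only on the tuple $(\phi_1,\dots,\phi_b)$. For each tuple, fix the net of Proposition A.3 with $k=\lceil C\log\lambda\rceil$, where $C$ is large enough that the radius is at most $\epsilon/(2K)$. Let $g'$ be the net point closest to $g$, and put
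$$\phi:=\min\{K\phi^+,e^{g'}\}.$$
This function is $\lambda$-log-Lipschitz. For $M>0$, the map $v\mapsto\min\{M,e^v\}$ is $M$-Lipschitz, so
$$\int\big|\phi-\min\{K\phi^+,e^g\}\big|\,d\gamma_{r+\tau}\le2K\|g-g'\|_\nu\le\epsilon.$$
With (B.2), this gives $\int|e^g-\phi|\,d\gamma_{r+\tau}\le3(j+1)\epsilon$.

Let $\mathcal T_{j+1}$ contain all functions $\phi$ obtained in this way. Each is determined by a tuple and a net point, so
$$\log\#\mathcal T_{j+1}\le b\log\#\mathcal T_j+e^{C\Gamma}.$$
Hence $\log\#\mathcal T_J\le Jb^Je^{C\Gamma}$. Since $J\log b\le C\lambda^2$ and $3J\epsilon=\lambda^{-2}$, the family $\mathcal T_J$ has the required properties. □

### B.3. Proofs related to Section A.3

**Proof of Proposition A.5.** The bounds on $\Xi$ follow from $\bar w\ge2\rho\ge2p_T$ and $\alpha\le1/16$. Symmetry of $p$ gives $\int\Xi(x,y)p(y)\,dy=1$, and the third property of a pattern gives $\int\Xi(x,y)\,\gamma(dx)=1$. The marginals are therefore $\gamma$ and $p$.

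The average of $|y-\frac12|$ is $3/8$ on $T$ and $1/8$ on its complement. Consequently
$$f^*(x)=\frac{\int y\,\Xi(x,y)\,dy}{\int\Xi(x,y)\,dy}=\frac12+\frac\alpha\delta g(x),$$
which is $L$-Lipschitz. Moreover $\int\Xi(x,y)\,dy\ge|\sigma(x)|/(2\bar w)$, and $|f-f^*|\ge\alpha$ wherever $\varphi_f\sigma<0$. If $f$ does not detect $\sigma$, then (2.1) gives
$$\mathcal E(f)\ge\frac{\alpha^2}{4\bar w}\Big(\|\sigma\|_1-\int\varphi_f\sigma\,d\gamma\Big)\ge\frac{\alpha^2}{16}.\qquad\square$$

We need a form of the Gilbert–Varshamov bound.

**Lemma B.1.** *For all sufficiently large $k$, there are multiplicative subgroups $\mathcal C_0\subset\mathcal C\subset\{\pm1\}^k$, with $\mathcal C_0$ of index two in $\mathcal C$ and $\#\mathcal C\ge2^{k/2}$, such that:*

*(a) distinct elements of $\mathcal C$ differ in more than $k/10$ coordinates;*

*(b) $\mathcal C_0$ projects onto $\{\pm1\}^{\mathcal I}$ for every set $\mathcal I$ of at most $k/10$ coordinates.*

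**Proof.** Choose a uniformly random nested pair of subspaces of $\mathbb F_2^k$ with dimensions $\lfloor k/2\rfloor$ and $\lfloor k/2\rfloor+1$. A fixed nonzero word belongs to $\mathcal C$ or to the dual of $\mathcal C_0$ with probability at most $2^{2-k/2}$. At most $2^{0.47k}$ words have weight at most $k/10$. For some pair, no nonzero word of such weight belongs to either space, which gives (a) and (b). □

**Proof of Proposition A.6.** Since $q+\ell\le2\max\{q,\ell\}$, it suffices to give one construction with $\delta^2\ge cq^2/\log n$ and one with $\delta^2\ge cq\ell/\log n$.

*First construction.* Use the first $k=\lceil9\log n\rceil$ coordinates and the code of Lemma B.1, so that $\#\mathcal C\ge n^3$. Put $\eta:=q/(3k)$. For $v\in\mathcal C$, let
$$O_v:=\{x\in\mathbb R^k:\langle v,x\rangle>\langle v',x\rangle\text{ for all }v'\in\mathcal C\setminus\{v\}\}.$$
Let $\sigma$ equal an independent random sign on each shifted cone $O_v+\eta v$, and zero elsewhere.

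If $x\in O_v+\eta v$ and $x'\in O_{v'}+\eta v'$ with $v\ne v'$, then $\langle v-v',x-x'\rangle\ge\eta|v-v'|^2$. Hence $|x-x'|\ge2\eta\sqrt{k/10}\ge cq/\sqrt{\log n}$. The cones $O_v$ partition $\mathbb R^k$ up to a null set. By $\langle v,x\rangle\le\sqrt k|x|$ and Jensen's inequality,
$$\|\sigma\|_1=\sum_v\int_{O_v}e^{-\eta\langle v,x\rangle-\eta^2k/2}\,d\gamma\ge e^{-\eta k-\eta^2k/2}\ge e^{-q/2}.$$
The group $\mathcal C$ permutes the shifted cones transitively, so they have equal measure. Hoeffding's inequality bounds the probability in the proposition by $e^{-\#\mathcal C/8}\le e^{-3n}$.

*Second construction.* As in the $L^2$ lower bounds of [10,11], we use functions of high order. Put $d'=d-1$ and $D:=\lceil4\log n/\ell\rceil\le C\log n/\ell$. Let $\Omega$ contain one vector from each pair $\pm\omega$ in $\{0,\pm1\}^{d'}$ with exactly $D$ nonzero entries. By (4.2),
$$M:=\#\Omega\ge(d'/D)^D\ge e^{\ell D/2}\ge n^2.$$
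Let $\theta_j(x):=2\pi\Phi(x_j)$. With independent standard normal coefficients, define
$$F(x):=M^{-1/2}\sum_{\omega\in\Omega}\big(\xi_\omega\cos\langle\omega,\theta(x)\rangle+\xi'_\omega\sin\langle\omega,\theta(x)\rangle\big).$$
Each $F(x)$ is standard normal. Since $\theta$ is $\sqrt{2\pi}$-Lipschitz and $M^{-1}\sum_\omega\omega\omega^\top=(D/d')I_{d'}$,
$$\mathbb EF(x)F(x+z)\ge1-\pi D|z|^2/d'.$$

Put $u:=\sqrt q/2$ and $\tau:=1/(400\pi D)$. Call $x$ *stable* if $\gamma_\tau\{z:F(x)F(x+z)\le0\}\le e^{-u^2}$. The correlation above is at least $0.99$ when $|z|^2\le4\tau d'$. The remaining $z$ have $\gamma_\tau$-measure at most $e^{-d'/2}\le e^{-24u^2}$. Given $F(x)=v$ with $|v|\ge u$, a sign change at correlation at least $0.99$ has probability at most $e^{-24u^2}$. Markov's inequality gives
$$\Pr(x\text{ is unstable}\mid F(x)=v)\le2e^{-23u^2}.\tag{B.3}$$

Let $\chi(v):=\mathrm{sgn}(v)\min\{1,(|v|-u)_+\}$ and $\sigma:=\chi(F)\mathbf 1_{\rm stable}$. Suppose that $\sigma(x)>0>\sigma(x')$. The set $\{F\le0\}$ has mass at most $e^{-u^2}$ under $N(x,\tau I)$ and at least $1/2$ under $N(x',\tau I)$. Cauchy–Schwarz gives $1/4\le\exp(-u^2+|x-x'|^2/\tau)$. Therefore
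$$|x-x'|^2\ge\tau u^2/2\ge cq\ell/\log n.$$

Let $\beta:=\mathbb E|\chi(F(x))|$, so that $\beta\ge e^{-q/4}$ for large $q$. The sines and cosines are orthogonal in $L^2(\gamma)$. Hence $\|\chi(F)\|_1$ and $\int\varphi\chi(F)\,d\gamma$ are $(2M)^{-1/2}$-Lipschitz functions of the coefficients, with means $\beta$ and $0$. By (G1), each deviates from its mean by more than $\beta/10$ with probability at most $2e^{-M\beta^2/100}\le e^{-3n}/2$. Together with (B.3) and Markov's inequality, this shows that the event
$$\|\chi(F)\|_1\ge0.9\beta,\qquad\|\chi(F)-\sigma\|_1\le0.1\beta$$
has probability at least $1/2$. Condition on it. Then $\|\sigma\|_1\ge0.8\beta\ge e^{-q/2}$. Moreover, $\int\varphi\sigma\,d\gamma>\|\sigma\|_1/2$ forces $\int\varphi\chi(F)\,d\gamma>0.3\beta$, which has conditional probability at most $e^{-3n}$. □

### B.4. Proofs related to Section 4

**Proof of Theorem 4.2.** Choose $\lambda^2=c_1\log n$ and $t=C_1\ell\log\log n/\log n$, with $c_1$ small and $C_1$ large. If $\lambda<3$ or $t>1/2$, then $\mathcal N=\{0\}$ satisfies (4.1) by (G1). Otherwise let $s=1-t$ and take $\mathcal T$ from Proposition A.4. Discard its elements of $\gamma_s$-integral greater than 2, which are never needed. By (G1), the others satisfy $\|\phi\|_{\gamma_s}\le R:=2e^{\lambda^2}$. All inner products below are in $L^2(\gamma_s)$.

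For $f\in\mathrm{Lip}_0$, put $g_f:=\frac\lambda2H_tf$. It has $\gamma_s$-mean zero, and $\|g_f\|_{\gamma_s}\le\lambda$. Start from $v=0$. While some $\phi\in\mathcal T\cup(-\mathcal T)$ has $\langle g_f-v,\phi\rangle>1$, replace $v$ by $v+\phi/R^2$. Each update lowers $\|g_f-v\|_{\gamma_s}^2$ by at least $R^{-2}$. The procedure therefore stops, and it has at most $(2\#\mathcal T+1)^{\lambda^2R^2}$ possible outcomes.

Let $\mathcal N$ contain one function of $\mathrm{Lip}_0$ for each outcome that occurs. Then $\log\#\mathcal N\le e^{C\Gamma}$. By (A.1), this is at most $\sqrt n$ for suitable $c_1$ and $C_1$.

Let $f'\in\mathcal N$ have the same outcome as $f$, and let $g=\pm(g_f-g_{f'})$. Then $g\in\mathcal G$ has mean zero, and $|\langle g,\phi\rangle|\le2$ for all $\phi\in\mathcal T$. Put $\phi_0:=e^g/\int e^gd\gamma_s$, and let $\phi\in\mathcal T$ approximate $\phi_0$ as in Proposition A.4. Since $\int\phi_0\log\phi_0\,d\gamma_s\ge0$,
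$$\log\int e^g\,d\gamma_s\le\langle g,\phi_0\rangle\le2+\int|g|\,|\phi_0-\phi|\,d\gamma_s\le2+4+3e^{\lambda^2}\big\|g\mathbf 1\{|g|>4\lambda^2\}\big\|_{\gamma_s}.$$
By Hölder's inequality and (G1), the last norm is at most $C\lambda e^{-2\lambda^2}$. Using both signs, we get $\int e^{|g|}d\gamma_s\le C$. Hence
$$\|H_t(f-f')\|_{L^r(\gamma_s)}\le Cr/\lambda\qquad\text{for all }r\ge1.$$

For each $x$, (G1) bounds the $L^r(\gamma_t)$ norm of $z\mapsto(f-f')(x+z)-H_t(f-f')(x)$ by $C\sqrt{rt}$. Since $\gamma=\gamma_s*\gamma_t$, we obtain $\|f-f'\|_r\le C\sqrt{rt}+Cr/\lambda$, which is (4.1). □

**Proof of Theorem 4.3.** Apply Theorem 4.2 to $(f^*-\int f^*d\gamma)/L$, and let $h$ be the approximation error. Some $f\in\mathcal F_{\rm net}$ satisfies $|f-f^*|\le1/n+L|h|$.

Let $\Psi(r)$ denote the right side of (4.1), and define $W\ge0$ by $h(X)^2=e^2\Psi(W)$. Markov's inequality gives $\Pr(W>r)\le e^{-r}$ for $r\ge1$. Splitting according to whether $W\le2I(Y)$,
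$$\frac{\Psi(W)}{p(Y)}\le\frac{\Psi(2I(Y))}{p(Y)}+e^{W/2}\Psi(W).$$
The two terms have expectations at most $4\int_0^1\Psi(I(y))\,dy$ and $C\Psi(1)$. Since $I\ge1$, (2.1) gives
$$\mathcal E(f)\le2n^{-2}+CL^2\int_0^1\Psi(I(y))\,dy.$$
Proposition A.1 finishes the proof. □

**Proof of Theorem 4.4.** Take $\sigma$ and $\delta$ from Proposition A.6, and define
$$\widetilde\sigma(x):=\sigma(x_1,\dots,x_{d-1})\,\mathrm{sgn}(x_d)\,\mathbf 1\{|x_d|\ge\delta\}.$$
This function is $\delta$-separated. By (4.2), $\delta^2$ is at most a small multiple of $q$, so $\|\widetilde\sigma\|_1\ge e^{-3q/4}\ge2\rho$. The function $g_{\widetilde\sigma}$ is odd in $x_d$, and $|\widetilde\sigma|$ is even. Thus $(|\widetilde\sigma|,\widetilde\sigma,g_{\widetilde\sigma})$ is a $\delta$-pattern, and Proposition A.5 gives a random law in $\mathcal P(p,L)$.

A fixed predictor $f$ detects $\widetilde\sigma$ with probability at most $e^{-3n}$. To see this, apply Proposition A.6 to the conditional average of $\varphi_f(x)\,\mathrm{sgn}(x_d)$ over $|x_d|\ge\delta$.

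Under each of these laws, the features are standard Gaussian. Given the feature and the quarter of $[0,1]$ that contains the label, the label has density proportional to $p$ on that quarter. The output of an estimator is therefore a function of the $n$ quarter indices and of variables independent of $\sigma$. These variables are the features, uniform variables fixing the positions within quarters, and the estimator's own randomness.

Conditionally on these variables, at most $4^n$ outputs are possible. With probability at least $1-4^ne^{-3n}\ge1/2$, none of them detects $\widetilde\sigma$. The Bayes risk is therefore at least $\alpha^2/32$. □

**Proof of Proposition 4.5.** Let $D$ be as in (3.2). By (A.1), $D+1\ge c\log n/\ell$. Put $t=q/(D+1)$, and let $f\in\mathcal F_{\rm pol}$ be the Hermite truncation of $U_tf^*$ at degree $D$. Since $\|\nabla f^*\|_2\le L$,
$$\|U_tf^*-f\|_2^2\le e^{-2q}L^2/(D+1).$$

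Let $X,X'$ be standard Gaussian vectors with correlation $e^{-t}$. Given $X+X'$, the difference $f^*(X)-f^*(X')$ is an odd $L$-Lipschitz function of the independent vector $X-X'\sim\gamma_{2(1-e^{-t})}$. By (G1) and Jensen's inequality, $\|f^*-U_tf^*\|_{2q}^2\le CL^2qt$.

The weight $1/p(Y)$ has mean 1 and is at most $e^q$. Hölder's inequality thus gives $\mathbb E[h(X)^2/p(Y)]\le\min\{e\|h\|_{2q}^2,\ e^q\|h\|_2^2\}$ for every $h$. Hence $\mathcal E(f)\le CL^2q^2/(D+1)$, and Proposition A.1 applies. □

**Proof of Corollary 4.6.** For the lower bound, apply Theorem 4.4 to the density equal to $\rho$ on $T$ and $2-\rho$ elsewhere. For the upper bound, take the better of Theorem 4.3 and Proposition 4.5. Here $I\le1+q$, the set $\{p<\rho_n\}$ is empty, and $n^{-1/32}\le CL^2/\log n$. □

**Proof of Theorem 4.7.** We construct many orthogonal patterns and then use the counting argument of [17].

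*Index set.* Let $m=\lfloor q\rfloor$, and take the codes of Lemma B.1 with length $m$. Form $m$ disjoint groups of $\lfloor d/m\rfloor$ coordinates. Put
$$D:=\Big\lceil\frac{60(A+1)\log n}{m\ell}\Big\rceil.$$
For $C_A$ large, the number $M$ of $D$-subsets of a group satisfies $M\ge(d/(2mD))^D\ge e^{\ell D/2}$. Consider tuples $S=(S_1,\dots,S_m)$ with one $D$-subset from each group. A given tuple agrees in more than $m/10$ positions with at most $2^mM^{9m/10}$ tuples. Greedy selection gives a family $\mathcal S$ whose members agree pairwise in at most $m/10$ positions, with
$$\#\mathcal S\ge2^{-m}M^{m/10}\ge n^{3A+2}.$$

*Patterns.* For $S\in\mathcal S$, let $z_i(x):=\sin\big(2\pi\sum_{j\in S_i}\Phi(x_j)\big)$. The map $z$ is $\sqrt{2\pi D}$-Lipschitz. Under $\gamma$, its coordinates are independent and symmetric, with $\Pr(|z_i|<0.01)\le0.01$.

On $\mathbb R^m$, let $w:=\mathbf 1\{\mathrm{sgn}\,z\in\mathcal C\}$. When at most $m/20$ coordinates have $|z_i|<0.01$, let $\sigma=1$ if $\mathrm{sgn}\,z\in\mathcal C_0$ and $\sigma=-1$ if $\mathrm{sgn}\,z\in\mathcal C\setminus\mathcal C_0$. In all other cases let $\sigma=0$. By Lemma B.1(a), $\sigma$ is $\sqrt{m/20}/200$-separated in $\mathbb R^m$. Put $g:=g_\sigma/\sqrt{2\pi D}$.

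Now compose these functions with $z(x)$. Then $\bar w\ge2^{-m/2}\ge2\rho$. Signs and magnitudes are independent, so Markov's inequality gives $\|\sigma\|_1\ge0.8\bar w$. The functions $w$, $\sigma$ and $g$ are invariant under $\mathcal C_0$. Elements of $\mathcal C\setminus\mathcal C_0$ preserve $w$ and change the signs of $\sigma$ and $g$. We thus obtain a $\delta$-pattern with
$$\delta^2\ge cm/D\ge c_A\min\{q,\ q^2\ell/\log n\}.$$
Denote its sign function by $\sigma_S$ and its density by $\Xi_S$.

*Orthogonality.* Each of $w-\bar w$, $g$, $wg$ and $\sigma$ is a $\mathcal C_0$-invariant function $h(z)$ whose average over all sign changes is zero. Let $\#\mathcal I\le m/10$. By Lemma B.1(b), $\mathbb E[h\mid z_{\mathcal I}]$ is invariant under all sign changes, and hence vanishes.

Let $S\ne S'$ agree exactly on $\mathcal I$, and let $z,z'$ be their associated vectors. For $i\notin\mathcal I$, each of $S_i$ and $S_i'$ contains a coordinate absent from the other, so $z_i$ and $z_i'$ are independent. Thus $z$ and $z'$ are conditionally independent given $z_{\mathcal I}$. It follows that the $\sigma_S$ are pairwise orthogonal in $L^2(\gamma)$.

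For each $y$, the function $\Xi_S(\cdot,y)-1$ is a linear combination of $w-\bar w$, $g$ and $wg$. The functions $\Xi_S-1$ are therefore pairwise orthogonal under $\mathrm P_0:=\gamma\otimes p$. Their squared norms are at most $1/\rho$.

*Counting.* Let the oracle return $\mathbb E_{\mathrm P_0}\varphi$ whenever this answer is admissible, and the exact value otherwise. Fix the algorithm's randomness and run it with the answers of $\mathrm P_0$. By Bessel's inequality, each answer is inadmissible for at most $n^{2A}/\rho$ indices $S$. Since $\|\sigma_S\|_2^2=\|\sigma_S\|_1\ge\rho$, the output detects $\sigma_S$ for at most $4/\rho$ indices.

Now $(n^{3A}+4)/\rho\le\#\mathcal S/2$. For at least half of the indices, the algorithm therefore follows this same run and fails to detect $\sigma_S$. Averaging over $S$ and the algorithm's randomness, Proposition A.5 gives an index with $\mathbb E\,\mathcal E(\widehat f)\ge\alpha^2/32$. □
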